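\documentclass[11pt, reqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\def\b{\mathbb }
\def\phi{\varphi }
\def\eps{\varepsilon }
\def\Q{\mathsf Q}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}
\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Convolutions on matrix cones: Rigidity of the Bessel hypergroups
in higher rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\"osler's Bessel hypergroups live on the cones $\Pi_q$ of positive
semidefinite $q\times q$-matrices over $\b R,\b C,\b H$. Voit showed that
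the faces of $\Pi_q$ are subhypergroups and that $GL(q)$ acts by
automorphisms. We prove converses for $q\ge2$. A commutative hypergroup on
$\Pi_q$ whose maximal faces are subhypergroups with the same cosets as in
the Bessel case is the deformation of a Bessel hypergroup by a positive
semicharacter. Thus the supports of a Bessel hypergroup determine the
convolution up to an index and one matrix parameter. Moreover, a hypergroup
on $\Pi_q$ which is invariant under the unitary group and one non-conformal
element of $GL(q)$ is isomorphic with a Bessel hypergroup. Finally, with
four deterministic exceptions, each weakly continuous, associative,
probability preserving, $GL(q)$-invariant convolution on $\Pi_q$ is a
Bessel convolution. Here ``Bessel'' means that the matrix Bessel functions
of some index are multiplicative. We bound this index from below, but do
not determine all its possible values.
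\end{abstract}

\section{Introduction}

Let $\Pi_q$ be the cone of positive semidefinite $q\times q$-matrices over
$\b F=\b R,\b C$ or $\b H$, and $d:=\dim_{\b R}\b F$. In \cite{R}, R\"osler
constructed commutative hypergroups $X_{q,\mu}$ on $\Pi_q$ whose characters
are Bessel functions of matrix argument with index $\mu$. For $\mu=pd/2$
with an integer $p\ge q$, they describe the Gram matrix of a sum of
independent radial random $p\times q$-matrices, and they exist for all real
$\mu\ge d(q-1/2)$ as well. Voit \cite{V2} found that their algebraic
structure resembles that of a vector space: all faces of the cone are
subhypergroups, the quotients are Bessel hypergroups again, and $GL(q,\b F)$
acts by automorphisms. We here ask the converse question. \emph{Which
convolutions on $\Pi_q$ have these subhypergroups and cosets, or these
automorphisms?}

Let us first look at the half line. The Bessel--Kingman convolution
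$\delta_a\diamond_\mu\delta_b$ is the distribution of
\begin{equation}\label{kingman}
\sqrt{a^2+b^2+2ab\,\theta}\qquad(a,b\ge0),
\end{equation}
where $\theta$ has a symmetric beta distribution depending on $\mu\ge1/2$;
see \cite{K}. Its support has the end points $|a-b|$ and $a+b$. This says
next to nothing about the convolution. It holds for all Sturm--Liouville
hypergroups, which depend on a functional parameter, and by Zeuner \cite{Z}
it holds for every hypergroup on $[0,\infty[$ after a change of variable.
Nor does invariance under dilations single out $\diamond_\mu$ among the
weakly continuous, associative convolutions, as it is shared by all
generalized convolutions of Urbanik \cite{U}.

For $q\ge2$ this freedom disappears. We use the Gram matrix $x$ as
coordinate on $\Pi_q$, while \cite{R} and \cite{V2} use $r=\sqrt x$. For
$\xi\in\b F^q$ and $q\times q$-matrices $a$ we put
$$p_\xi(x):=(\xi^*x\xi)^{1/2},\qquad
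F_\xi:=\{x\in\Pi_q:\>p_\xi(x)=0\},\qquad T_a(x):=axa^*.$$
The $F_\xi$ with $\xi\ne0$ are the maximal proper faces. They are the
subhypergroups $H_{q-1,u}$ of \cite{V2}, and their cosets in $X_{q,\mu}$ are
the level sets of $p_\xi$. Our main result, Theorem \ref{main-support},
states that for $q\ge2$ the commutative hypergroups on $\Pi_q$ with this
property are precisely the deformations
$$\delta_x*\delta_y=\frac{\psi}{\psi(x)\psi(y)}\,(\delta_x*_\mu\delta_y),
\qquad \psi(x)=\mathcal J_\mu(-x^{1/2}sx^{1/2}),\quad s\in\Pi_q,$$
of Bessel hypergroups $(\Pi_q,*_\mu)$. They are also precisely the
hypergroups which satisfy Zeuner's normalization with respect to every
$p_\xi$. So a condition on supports alone forces a product formula for
matrix Bessel functions, and the infinite-dimensional family of normalized
hypergroups on the half line shrinks to a finite-dimensional one.

Next, we show that for $q\ge2$ a hypergroup on $\Pi_q$ is isomorphic with a
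Bessel hypergroup as soon as $T_a$ is an automorphism for all unitary $a$
and for a single invertible $a$ which is not a multiple of a unitary matrix
(Theorem \ref{main-auto}). Dilations need not be assumed, whereas unitary
maps and dilations together do not suffice. If all invertible upper
triangular matrices act, then weak continuity and associativity can replace
the hypergroup axioms: apart from the operations $0$, $x$, $y$ and $x+y$,
only Bessel convolutions occur (Theorem \ref{main-cov}).

In these statements, a Bessel convolution is one for which the Bessel
functions of some index $\mu$ are multiplicative. We prove
$\mu\ge(d(q-1)+1)/2$, and that $\mu$ determines the convolution. For the
indices of \cite{R} it is thus R\"osler's convolution. The existence problem
for the remaining indices below $d(q-1/2)$, which goes back to \cite{R}, is
not solved here, and our proofs do not depend on it.

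We know of no earlier characterization of the matrix Bessel convolutions;
see \cite{RV2} for a survey of these hypergroups. The closest result seems
to be a theorem of Gardner, Hug and Weil \cite{GHW}. It says that in
dimension at least two, and with three trivial exceptions, the continuous,
$GL(n)$-covariant, associative operations between origin-symmetric compact
convex sets are the $L_p$-additions. Theorem \ref{main-cov} is a counterpart
for random operations between ellipsoids, and the passage to singular
matrices in its proof is their argument. Theorem \ref{main-support} assumes
no symmetry and needs a different method. We show that the cosets force a
threefold commutator of translations with $p_\xi^2$ to vanish. Identities of
this kind are known from the bispectral problem of Duistermaat and
Gr\"unbaum \cite{DG}. We combine this with Voit's deformation of hypergroups
\cite{V1}.

Section 2 contains the necessary background, and Section 3 some results on
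the half line. In Section 4 we use Wishart distributions to recover a Bessel
convolution from its translations by matrices of rank one. Sections 5 and 6
treat subhypergroups and automorphisms respectively.

\section{Bessel functions and convolutions}

We here fix the notation and record the facts which we take from the
literature. From now on, $q\ge2$.

\subsection{Bessel functions and Wishart distributions}

Let $H_q$ be the space of Hermitian matrices with the scalar product
$(x|y)=\mathfrak R\tr(xy)$ and the determinant $\Delta$. Let $\Omega_q$ be
the interior of $\Pi_q$, and $U_q\subset GL(q)$ the unitary group. On
$\b F^q$ we use $(u|\xi)=\mathfrak R\,u^*\xi$ and the standard basis $e_i$,
and we put $e_{ij}:=e_ie_j^*$. For $v\ne0$ we identify the ray
$R_v:=\{t^2vv^*:\>t\ge0\}$ with $[0,\infty[$ by means of $t$.

For $\mu>d(q-1)/2$, the Bessel function of the cone is
$$\mathcal J_\mu(x)=\sum_{\lambda\ge0}
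\frac{(-1)^{|\lambda|}}{(\mu)_\lambda|\lambda|!}\,Z_\lambda(x)
\qquad(x\in H_q)$$
with the zonal polynomials $Z_\lambda$ and the generalized Pochhammer
symbols $(\mu)_\lambda>0$; see \cite{FK}. It is entire and depends only on
the spectrum. We put
$$\phi_s(x):=\mathcal J_\mu(x^{1/2}sx^{1/2})\qquad(s\in H_q,\ x\in\Pi_q).$$
Then $\phi_s\circ T_a=\phi_{a^*sa}$. For $s\in\Pi_q$ we have
$\phi_s(x)=\phi_x(s)$, and also $|\phi_s|\le\phi_{-s}$ and $\phi_{-s}\ge1$,
because $Z_\lambda\ge0$ on $\Pi_q$.

For $\sigma\in\Omega_q$ let $W_\sigma$ be the Wishart distribution, whose
density on $\Omega_q$ is proportional to
$e^{-(x|\sigma^{-1})}\Delta(x)^{\mu-1-d(q-1)/2}$. Lemma XI.2.3 of \cite{FK}
and termwise integration give
\begin{align}
\int e^{-(x|s)}\,dW_\sigma(x)&=\bigl(\Delta(s)\Delta(s^{-1}+\sigma)\bigr)^{-\mu}
&&(s\in\Omega_q),\label{laplace}\\
\int\phi_s\,dW_\sigma&=e^{-(s|\sigma)}&&(s\in\pm\Pi_q).\label{hankel}
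\end{align}
As the Laplace transform is injective, the family $(W_\sigma)$ is
\emph{complete}: a continuous function which is integrable with integral $0$
for all $W_\sigma$ vanishes on $\Pi_q$. The same holds for
$(W_\sigma\otimes W_{\sigma'})$ on $\Pi_q\times\Pi_q$.

\subsection{Convolutions and hypergroups}

By a \emph{convolution} on $X=\Pi_q$ or $[0,\infty[$ we mean a weakly
continuous map $(x,y)\mapsto\delta_x*\delta_y$ into the set $M^1(X)$ of
probability measures whose extension to $M^1(X)$ by integration is
associative. A homeomorphism $T$ is an automorphism if
$T(\delta_x*\delta_y)=\delta_{T(x)}*\delta_{T(y)}$. We write
$\tau_yf(x):=f(x*y):=\int f\,d(\delta_x*\delta_y)$ and
$\tau_\nu:=\int\tau_y\,d\nu(y)$, and $A*B$ is the union of the sets
$\supp(\delta_x*\delta_y)$ with $x\in A$, $y\in B$. A continuous $f\ne0$ is
called multiplicative if $f(x*y)=f(x)f(y)$, and a continuous real $f$
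additive if $f(x*y)=f(x)+f(y)$.

Hypergroups are understood in the sense of \cite{J}, \cite{BH}. We need the
following facts from there. The compact set $\{x\}*\{y\}$ depends
continuously on $(x,y)$ in the Hausdorff metric, and the product of sets is
associative. The set $A*B$ is open if $B$ is open, and closed if $A$ is
compact and $B$ closed. The cosets of a subhypergroup form a partition. A
hermitian hypergroup, i.e., one with trivial involution, is commutative, and
in it $z\in\{x\}*\{y\}$ is equivalent to $y\in\{x\}*\{z\}$. Its translations
$\tau_y$ are self-adjoint contractions on the $L^2$-space of the Haar
measure. We also note that a continuous involution of $[0,\infty[$ is
increasing and hence trivial.

The next facts are due to Voit \cite{V1}; see also \cite{RV1}. Let $\psi$ be
a positive semicharacter of a hermitian hypergroup, that is, a positive
multiplicative function. Then
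$\frac{\psi}{\psi(x)\psi(y)}(\delta_x*\delta_y)$ defines a hermitian
hypergroup with the same supports, the \emph{deformation} by $\psi$. The
deformation of the latter by $1/\psi$ is the original hypergroup. Moreover,
the support of the Plancherel measure contains a positive character, and
after deformation by this character it contains the constant $\mathbf 1$.

\subsection{Bessel convolutions}

For $\mu>1/2$ let $\theta_\mu$ be a random variable on $[-1,1]$ with density
proportional to $(1-t^2)^{\mu-3/2}$, and let $\theta_{1/2}=\pm1$ with equal
probabilities. Then $\b E\theta_\mu^2=1/(2\mu)$ and
$\b Ee^{it\theta_\mu}=j_{\mu-1}(t):={}_0F_1(\mu;-t^2/4)$. With
$\theta=\theta_\mu$, (\ref{kingman}) defines the hypergroup
$([0,\infty[,\diamond_\mu)$. Its multiplicative functions are the
$j_{\mu-1}(c\,\cdot)$ with $c\in\b C$. They are bounded precisely for
$c\in\b R$ and positive precisely for $c\in i\b R$; see Section 3.5 of
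\cite{BH}.

\begin{definition}
A convolution on $\Pi_q$ is a \emph{Bessel convolution} of index
$\mu>d(q-1)/2$ if all $\delta_x*\delta_y$ have compact support and all
$\phi_s$, $s\in\Pi_q$, are multiplicative. A hypergroup with such a
convolution is a \emph{Bessel hypergroup}.

For $\mu\ge1/2$ we call $\kappa\in M^1(\Pi_q)$ a \emph{$\mu$-sum} of
$x,y\in\Pi_q$ if
$$p_\xi(\kappa)=\delta_{p_\xi(x)}\diamond_\mu\delta_{p_\xi(y)}
\qquad\text{for all }\xi\in\b F^q.$$
\end{definition}

For R\"osler's hypergroups, the following properties are essentially
contained in \cite{R}, \cite{V2}.

\begin{lemma}\label{basic}
There is at most one Bessel convolution $*_\mu$ of index $\mu$. If it
exists, then all $T_a$, $a\in GL(q)$, are automorphisms, all $\phi_s$,
$s\in H_q$, are multiplicative, and $\delta_x*_\mu\delta_y$ is a $\mu$-sum
of $x$ and $y$.
\end{lemma}

\begin{proof}
We have $\int\phi_s(x)\,dW_\sigma(s)=e^{-(x|\sigma)}$ by (\ref{hankel}).
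Hence a compactly supported measure is determined by the integrals of the
$\phi_s$, $s\in\Pi_q$. This yields the uniqueness and, as $T_a$ permutes
these functions, the invariance. The product formula extends to $s\in H_q$
by analyticity. Finally, $\phi_s(x)=j_{\mu-1}(c\,p_\xi(x))$ for
$s=c^2\xi\xi^*/4$, and the Hankel transform on $[0,\infty[$ is injective.
\end{proof}

\section{Some results about convolutions on the half line}

The first lemma is classical and goes back in essence to \cite{K}. We give
the short proof.

\begin{lemma}\label{beta}
Let $\theta$ be a symmetric random variable on $[-1,1]$ for which
(\ref{kingman}) defines an associative convolution. Then either $\theta=0$,
or $\theta$ is distributed like $\theta_\mu$ for some $\mu\ge1/2$.
\end{lemma}

\begin{proof}
Write $\b E(a^2+b^2+2ab\theta)^n=\sum_kc_{n,k}a^{2k}b^{2n-2k}$. Then
$c_{n,k}=c_{n,n-k}$, $c_{n,0}=1$, and $c_{n,1}=n(1+2(n-1)\b E\theta^2)>0$.
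Compute the $2n$-th moment of $\delta_a*\delta_b*\delta_c$ in both ways. The
coefficients of $a^{2k}b^2c^{2n-2k-2}$ give
$c_{n,k+1}c_{k+1,1}=c_{n,k}c_{n-k,1}$. Thus $\b E\theta^2$ determines all
$c_{n,k}$ and hence the distribution of $\theta$. The examples $0$ and
$\theta_\mu$ realize all values of $\b E\theta^2$ in $[0,1]$.
\end{proof}

We shall apply the next observation to the rays of the cone.

\begin{lemma}\label{norm}
Let $X$ be a hermitian hypergroup whose Plancherel measure $\pi$ has
$\mathbf 1$ in its support. Let $R$ be a subhypergroup and $\nu\in M^1(R)$.
Then $\tau_\nu$ has norm $1$ on $L^2(R)$.
\end{lemma}

\begin{proof}
Let $\varrho\le1$ be this norm, and take $0\le f\in C_c(X)$ with integral
$1$. Choose $0\le h\in C_c(R)$ which is positive at the identity and on
$R\cap\supp(f*f)$. After multiplying $h$ by a constant, we have $f*f\le h*h$
on $R$, where $h*h$ is formed in $R$. Therefore
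$$\int\hat f^{\,2}\hat\nu^{2n}\,d\pi=\int f*f\,d\nu^{(2n)}
\le\langle\tau_\nu^{2n}h,h\rangle\le\varrho^{2n}\|h\|_2^2\qquad(n\ge1).$$
As $\hat f$ and $\hat\nu$ are real, continuous and equal to $1$ at
$\mathbf 1\in\supp\pi$, this forces $\varrho=1$.
\end{proof}

We now come to the central one-dimensional result.

\begin{proposition}\label{poly}
Let $(R,\diamond)$ be a hermitian hypergroup on $R=[0,\infty[$ with
$\{a\}\diamond\{b\}\subset[|a-b|,a+b]$. Put $Q(t):=t^2$ and
$D_t:=\tau_t-1$, and let $\Q$ be the multiplication by $Q$ on $C(R)$. Assume
that $\tau_\nu$ has norm $1$ on $L^2(R)$ for all $\nu\in M^1(R)$, and that
\begin{equation}\label{triple}
[\tau_a,[\tau_b,[\tau_c,\Q]]]=0\qquad(a,b,c\ge0).
\end{equation}
Then:
\begin{enumerate}\itemsep=-1pt
\item[\rm(1)] $Q$ is additive.
\item[\rm(2)] Each additive function is a multiple of $Q$.
\item[\rm(3)] The space $\mathcal P_k$ of real $f\in C(R)$ with
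$D_{t_0}\cdots D_{t_k}f=0$ for all $t_0,\ldots,t_k$ is spanned by
$1,Q,\ldots,Q^k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $\nu\in M^1(R)$ have finite support, and put $A:=\tau_\nu$ and
$S:=[A,[A,\Q]]=A^2\Q-2A\Q A+\Q A^2$. Then $Sf(0)=\int f\,d\beta$ with the
signed measure
$$\beta:=\iint(Q-a^2-b^2)\cdot(\delta_a\diamond\delta_b)\,d\nu(a)\,d\nu(b),$$
and $|\beta|\le C\,\nu\diamond\nu$ for some $C$. By (\ref{triple}), $S$
commutes with all translations. Hence $Sf(t)=(S\tau_tf)(0)$, that is,
$S=\tau_\beta$. In particular, $(A-1)^2Q=S\mathbf 1$ is the constant
$\beta(R)$. Thus
$$0\le A^nQ(0)=n\int Q\,d\nu+\binom n2\beta(R)\qquad(n\ge1),$$
which shows $\beta(R)\ge0$.

For the opposite inequality we use a virial argument. Let $f\in C_c(R)$. As
the support of $A^nf$ grows at most linearly in $n$, the exponential series
for $e^{-iuA}f$ and $\Q e^{-iuA}f$ converge absolutely in $L^2(R)$.
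Therefore, for $u\in\b R$,
$$0\le\langle\Q e^{-iuA}f,e^{-iuA}f\rangle
=\sum_{n\ge0}\frac{(iu)^n}{n!}\langle(\ad A)^n(\Q)f,f\rangle.$$
By (\ref{triple}) the sum ends with the term $-u^2\langle Sf,f\rangle/2$.
Hence $\tau_\beta\le0$ on $L^2(R)$. Now choose unit vectors $f_k$ with
$\|Af_k\|_2\to1$. Then
$$|\beta(R)-\langle\tau_\beta f_k,f_k\rangle|
\le C\int(1-\langle\tau_tf_k,f_k\rangle)\,d(\nu\diamond\nu)(t)
=C(1-\|Af_k\|_2^2)\to0.$$
So $\beta(R)\le0$, and thus $\beta(R)=0$. The choices $\nu=\delta_a$,
$\delta_b$ and $(\delta_a+\delta_b)/2$ now give $Q(a\diamond b)=a^2+b^2$.

(2) Let $m$ be additive, $0<a<L$, $c_a:=m(a)/a^2$ and $g:=m-c_aQ$. Then
$\tau_ag=g$ and $g(0)=0$. Let $t$ be the largest point at which $g$ attains
its maximum over $[0,L]$. If $t\le L-a$, then $g$ is maximal on all of
$\{t\}\diamond\{a\}$. This is impossible, since by (1) this set contains a
point larger than $t$. Hence the maximum, and likewise the minimum, is
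attained in $[L-a,L]$. It follows that
$$|m(L)-c_aL^2|=|g(L)-g(0)|\le\sup_{t,t'\in[L-a,L]}|m(t)-m(t')|+2La|c_a|.$$
Thus $c_a\to m(L)/L^2$ for $a\to0$, and $m(L)/L^2$ is independent of $L$.

(3) The space $\mathcal P_0$ consists of the constants. For
$f\in\mathcal P_k$, the function $D_{t_1}\cdots D_{t_k}f$ is therefore
constant. Its value is additive in each $t_i$, so by (2) it is a multiple of
$t_1^2\cdots t_k^2$. Hence $\dim\mathcal P_k/\mathcal P_{k-1}\le1$ and
$\dim\mathcal P_k\le k+1$. Next, with $D_i:=D_{t_i}$, the Leibniz rule and
(\ref{triple}) yield
\begin{equation}\label{leibniz}
D_1\cdots D_m\Q=\Q\prod_lD_l+\sum_i[D_i,\Q]\prod_{l\ne i}D_l
+\sum_{i<j}[D_i,[D_j,\Q]]\prod_{l\ne i,j}D_l.
\end{equation}
By (1) we have $[D_i,[D_j,\Q]]\mathbf 1=D_iD_jQ=0$. Taking $m=k+2$, we
obtain $\Q\mathcal P_k\subset\mathcal P_{k+1}$. So $\mathcal P_k$ contains
$1,Q,\ldots,Q^k$.
\end{proof}

\section{Translations of rank one and Wishart distributions}

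In this section we show that a Bessel convolution can be recognized from the
images of the measures $\delta_x*\delta_{vv^*}$ under the maps $p_\xi$. Put
$$E:=\b R\times\b F^{q-1}\subset\b F^q,\qquad N:=\dim_{\b R}E=d(q-1)+1.$$

\begin{lemma}\label{rankone}
Let $c>0$, $\mu\ge1/2$, and let $\kappa$ be a $\mu$-sum of $I$ and
$c^2e_{11}$. Then $\mu\ge N/2$, and $\kappa$ is the distribution of
\begin{equation}\label{zu}
z=I+c(ue_1^*+e_1u^*)+c^2e_{11},\qquad u=g/\sqrt{|g|^2+\gamma'}.
\end{equation}
Here $g\in E$ has the density $\pi^{-N/2}e^{-|g|^2}$, and $\gamma'$ is an
independent standard gamma variable of shape $\mu-N/2$ (with $\gamma'=0$ for
$\mu=N/2$).
\end{lemma}

\begin{proof}
Let $z$ have distribution $\kappa$. If $\xi_1=0$, then $\xi^*z\xi=|\xi|^2$
almost surely. So the lower right block of $z$ is $I_{q-1}$, and $z$ has the
first form in (\ref{zu}) with some random $u\in E$. For $\xi\in E$,
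$$\xi^*z\xi=|\xi|^2+c^2\xi_1^2+2c\,\xi_1(u|\xi).$$
Hence $(u|\xi)$ is distributed like $|\xi|\theta_\mu$, first for
$\xi_1\ne0$ and then, by continuity, for all $\xi\in E$. This determines the
distribution of $u$. It also shows $|u|\le1$ almost surely, so that
$N/(2\mu)=\b E|u|^2\le1$. The vector $u$ in (\ref{zu}) is rotation
invariant, and $u_1^2$ is beta distributed with parameters $1/2$ and
$\mu-1/2$, like $\theta_\mu^2$. It thus has the required distribution.
\end{proof}

Let $V_v$ be the distribution of $\gamma vv^*$ for a standard gamma variable
$\gamma$ of shape $\mu$. We build the Wishart distributions from these
measures. A related splitting of Wishart processes into steps of rank one is
used in \cite{AA}.

\begin{proposition}\label{recognize}
Let $\mu\ge1/2$, and let $*$ be a convolution on $\Pi_q$ with
$p_\xi\le p_\xi(x)+p_\xi(y)$ on $\{x\}*\{y\}$ for all $x,y,\xi$. Assume that
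$\delta_x*\delta_{vv^*}$ is a $\mu$-sum of $x$ and $vv^*$ for all $x,v$.
Then $\mu\ge N/2$, and $*$ is the Bessel convolution of index $\mu$.
Moreover,
\begin{equation}\label{split}
V_{v_1}*\cdots*V_{v_k}=W_\sigma\qquad\text{if}\quad
\sigma=\textstyle\sum_iv_iv_i^*\in\Omega_q.
\end{equation}
\end{proposition}

\begin{proof}
Lemma \ref{rankone} gives $\mu\ge N/2>d(q-1)/2$. For $s\in\Omega_q$ put
$$s':=(s^{-1}+vv^*)^{-1}=s-\frac{svv^*s}{1+v^*sv},
\qquad\text{so that}\quad\frac{\Delta(s)}{\Delta(s')}=1+v^*sv.$$
We claim that
\begin{equation}\label{step}
\int e^{-(z|s)}\,d(\delta_x*V_v)(z)=(1+v^*sv)^{-\mu}e^{-(x|s')}.
\end{equation}
By continuity we may assume $x\in\Omega_q$ and $v\ne0$. The map $T_a$ takes
$\mu$-sums of $x,y$ to $\mu$-sums of $T_a(x),T_a(y)$, and the right side of
(\ref{step}) is invariant under
$(x,v,s^{-1})\mapsto(T_a(x),av,T_a(s^{-1}))$. We may therefore assume $x=I$
and $v=ce_1$ with $c>0$. In Lemma \ref{rankone}, the variable
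$|g|^2+\gamma'$ is gamma distributed with shape $\mu$ and independent of
$u$. Hence $\delta_I*V_v$ is the distribution of
$z=I+c(ge_1^*+e_1g^*)+c^2(|g|^2+\gamma')e_{11}$, and
$$(z|s)=\tr s+2c\,(g|se_1)+c^2s_{11}(|g|^2+\gamma').$$
As $se_1\in E$, integration over $g$ and $\gamma'$ gives
$$\b Ee^{-(z|s)}=(1+c^2s_{11})^{-\mu}
\exp\Bigl(-\tr s+\frac{c^2|se_1|^2}{1+c^2s_{11}}\Bigr),$$
which is (\ref{step}).

Our hypothesis implies $\delta_0*V_v=V_v$. If we iterate (\ref{step}),
starting at $x=0$, then the determinants telescope, and (\ref{laplace})
yields (\ref{split}). In particular
$W_\sigma*W_{\sigma'}=W_{\sigma+\sigma'}$. Now let $s\in\Pi_q$. By
(\ref{hankel}) and Fubini's theorem, with $\phi_{-s}$ as majorant,
$$\iint\bigl(\phi_s(x*y)-\phi_s(x)\phi_s(y)\bigr)\,
dW_\sigma(x)\,dW_{\sigma'}(y)=0\qquad(\sigma,\sigma'\in\Omega_q).$$
The integrand is continuous, because the sets $\{x\}*\{y\}$ are locally
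uniformly bounded. By completeness it vanishes.
\end{proof}

\begin{corollary}\label{semichar}
A Bessel convolution has index $\mu\ge N/2$, and its positive multiplicative
functions are the $\phi_{-s}$ with $s\in\Pi_q$.
\end{corollary}

\begin{proof}
By Lemma \ref{basic}, the proposition applies, the $\phi_{-s}$ are
multiplicative, and each ray $R_v$ carries the convolution $\diamond_\mu$.
Let $\psi>0$ be multiplicative. On $R_v$ it equals $j_{\mu-1}(ic\,\cdot)$
for some real $c$, so $\int\psi\,dV_v=e^{c^2/4}$. By (\ref{split}), the
function $\ell(\sigma):=\log\int\psi\,dW_\sigma$ on $\Omega_q$ is finite and
nonnegative, with $\ell(\sigma+\sigma')=\ell(\sigma)+\ell(\sigma')$. Hence
$\ell(\sigma)=(s|\sigma)$ for some $s\in\Pi_q$. Now (\ref{hankel}) and
completeness give $\psi=\phi_{-s}$.
\end{proof}

\section{Subhypergroups, cosets, and supports}

We extend Zeuner's notion from the half line to the cone.

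\begin{definition}
A hypergroup on $\Pi_q$ is \emph{normalized} if for all $x,y\in\Pi_q$ and
$\xi\in\b F^q$, the set $p_\xi(\{x\}*\{y\})$ has the minimum
$|p_\xi(x)-p_\xi(y)|$ and the maximum $p_\xi(x)+p_\xi(y)$.
\end{definition}

\begin{theorem}\label{main-support}
For $q\ge2$ and a hypergroup $X=(\Pi_q,*)$, the following are equivalent:
\begin{enumerate}\itemsep=-1pt
\item[\rm(1)] $X$ is commutative, and each $F_\xi$, $\xi\ne0$, is a
subhypergroup whose cosets are the level sets of $p_\xi$.
\item[\rm(2)] $X$ is normalized.
\item[\rm(3)] $X$ is the deformation of a Bessel hypergroup of some index
$\mu\ge N/2$ by $\phi_{-s}$ for some $s\in\Pi_q$.
\end{enumerate}
In this case, $\mu$ and $s$ are unique. If in addition $\mathbf 1$ lies in
the support of the Plancherel measure of $X$, then $s=0$.
\end{theorem}

In particular, (3) holds for each hypergroup on $\Pi_q$ with the same sets
$\{x\}*\{y\}$ as one of the $X_{q,\mu}$. We divide the proof into three
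lemmas.

\begin{lemma}\label{equiv}
Conditions (1) and (2) are equivalent. They imply that $X$ is hermitian with
identity $0$, and that the rays $R_v$ are subhypergroups.
\end{lemma}

\begin{proof}
Assume (2). As the $p_\xi$ separate points, $0$ is the identity, and
$0\in\{x\}*\{y\}$ forces $x=y$. So $X$ is hermitian. Clearly $F_\xi$ is a
subhypergroup, and $p_\xi$ is constant on its cosets. If
$p_\xi(x)=p_\xi(z)$, then $\{x\}*\{z\}$ contains some $y\in F_\xi$, and so
$z\in\{x\}*\{y\}$. This proves (1).

Assume (1). Each $R_v$ is the intersection of the $F_\xi$ with $v^*\xi=0$
and hence a subhypergroup. The involution is trivial on it. As the
involution permutes the cosets of $F_\xi$, and each coset meets a ray, it
preserves all $p_\xi$. So $X$ is hermitian.

The set $p_\xi(\{x\}*\{y\})$ depends only on the cosets of $x$ and $y$, that
is, on $a:=p_\xi(x)$ and $b:=p_\xi(y)$. For $ab=0$ there is nothing to
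prove. Otherwise we may take $x=vv^*$ and $y=ww^*$ with linearly independent
$v,w$ such that $v^*\xi=a$ and $w^*\xi=b$. Write $\xi=\zeta+\zeta'$ with
$w^*\zeta=v^*\zeta'=0$. Each $z\in\{x\}*\{y\}$ satisfies $p_\zeta(z)=a$ and
$p_{\zeta'}(z)=b$. As $\xi\mapsto p_\xi(z)$ is a seminorm, we get
$|a-b|\le p_\xi(z)\le a+b$.

To see that both bounds are attained, let $z:=(v\pm w)(v\pm w)^*$. Since
$p_\zeta(z)=a$, there is $y'\in F_\zeta$ with $z\in\{x\}*\{y'\}$. Then
$y'\in\{x\}*\{z\}$, so $y'$ annihilates all vectors orthogonal to $v$ and
$w$. It also annihilates $\zeta$, whence $y'\in R_w$. From
$p_{\zeta'}(y')=p_{\zeta'}(z)=b$ we obtain $y'=y$. Thus $z\in\{x\}*\{y\}$,
and $p_\xi(z)=|a\pm b|$.
\end{proof}

The next step has no analogue for $q=1$. Let $\Q_\xi$ be the multiplication
by $p_\xi^2$ on $C(\Pi_q)$.

\begin{lemma}\label{commutator}
Let $X$ be normalized, $v^*\xi=1$ and $y_1,y_2,y_3\in R_v$. Then
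$$[\tau_{y_1},[\tau_{y_2},[\tau_{y_3},\Q_\xi]]]=0.$$
\end{lemma}

\begin{proof}
Write $y_i=t_i^2vv^*$. As $q\ge2$, there are $\zeta,w\in\b F^q$ with
$v^*\zeta=w^*\xi=0$ and $w^*\zeta=1$. For distinct real numbers
$\eps_1,\eps_2,\eps_3$ put $v_i:=t_i(v+\eps_iw)$ and
$A_i:=\tau_{v_iv_i^*}$, and consider
$$P(\eps):=[A_1,[A_2,[A_3,\Q_{\zeta-\eps\xi}]]]\qquad(\eps\in\b R).$$
This is an operator-valued polynomial of degree at most $2$. Since
$v_i^*(\zeta-\eps_i\xi)=0$, the translation $A_i$ commutes with
$\Q_{\zeta-\eps_i\xi}$. The order of the $A_i$ in $P$ is irrelevant, as they
commute. Hence $P$ has the three zeros $\eps_i$, and its leading coefficient
$[A_1,[A_2,[A_3,\Q_\xi]]]$ vanishes. Apply it to a function, evaluate at a
point, and let all $\eps_i$ tend to $0$.
\end{proof}

\begin{lemma}\label{amenable}
Let $X$ be normalized, with $\mathbf 1$ in the support of its Plancherel
measure. Then $X$ is a Bessel hypergroup.
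\end{lemma}

\begin{proof}
Fix $v,\xi$ with $v^*\xi=1$, and put $Q:=p_\xi^2$. On $R_v$ we have
$Q(t)=t^2$. By Lemmas \ref{norm} and \ref{commutator}, Proposition
\ref{poly} applies to $R_v$. Moreover, (\ref{leibniz}) holds on $C(\Pi_q)$
for the differences $D_t=\tau_{t^2vv^*}-1$. It shows by induction that $Q^n$
is annihilated by all products of $2n+1$ such differences. So is
$\tau_xQ^n$ for each $x\in\Pi_q$. By Proposition \ref{poly}(3), the function
$t\mapsto Q^n(x*t^2vv^*)$ is therefore a polynomial in $t^2$.

For $t>0$ let $z$ have distribution $\delta_x*\delta_{t^2vv^*}$, and define
$\eta$ by
\begin{equation}\label{eta}
Q(z)=Q(x)+t^2+2t\eta.
\end{equation}
As $X$ is normalized, the support of $\eta$ has the end points
$\pm p_\xi(x)$. Hence $t^n\b E\eta^n$ is a polynomial in $t^2$ whose modulus
is at most $p_\xi(x)^nt^n$ for all $t>0$. It must be a multiple of $t^n$,
and zero for odd $n$. Thus the distribution $\lambda_x$ of $\eta$ is
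symmetric and independent of $t$. It depends weakly continuously on $x$.

For $x=a^2vv^*$ with $a>0$, the distribution of $\eta/a$ is independent of
$t$, and by commutativity also of $a$. So the convolution of $R_v$ has the
form (\ref{kingman}) with a symmetric $\theta\ne0$. By Lemma \ref{beta} it
is $\diamond_\mu$ for some $\mu=\mu(v)\ge1/2$.

Now let $x$ be arbitrary and $a,b,\eps>0$. Translate $x$ first by
$\eps a\in R_v$ and then by $\eps b\in R_v$, and call the resulting random
points $z'$ and $z$. By (\ref{eta}),
$$\frac{Q(z)-Q(x)}{2\eps}=a\eta+b\eta'+O(\eps),$$
where $\eta$ has distribution $\lambda_x$, and $\eta'$, given $z'$, has
distribution $\lambda_{z'}$. For $\eps\to0$ we have $z'\to x$, so the
distribution of $(\eta,\eta')$ tends to $\lambda_x\otimes\lambda_x$. By
associativity, the same quotient is distributed like $c\eta''+O(\eps)$ with
independent $c,\eta''$ having the distributions
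$\delta_a\diamond_\mu\delta_b$ and $\lambda_x$. In the limit we see that the
characteristic function of $\lambda_x$ is multiplicative for $\diamond_\mu$.
Being bounded, it equals $j_{\mu-1}(k\,\cdot)$ with $k\ge0$. So $\lambda_x$
is the distribution of $k\theta_\mu$, and its support shows $k=p_\xi(x)$.

Every $\xi$ with $v^*\xi\ne0$ can be rescaled to satisfy $v^*\xi=1$, and the
case $v^*\xi=0$ is trivial. Hence $\delta_x*\delta_{vv^*}$ is a $\mu(v)$-sum
of $x$ and $vv^*$. Taking $x=ww^*$ and $\xi$ orthogonal to neither $v$ nor
$w$, we get $\mu(v)=\mu(w)$ from commutativity. Proposition \ref{recognize}
now applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-support}]
Deformations preserve supports, so (3) implies (2) by Lemma \ref{basic}.
Conversely, let $X$ be normalized. Its deformation by the positive character
$\alpha_0$ in the support of the Plancherel measure satisfies the hypotheses
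of Lemma \ref{amenable} and is thus a Bessel hypergroup. We recover $X$ by
deforming with $1/\alpha_0$, and Corollary \ref{semichar} gives (3).

If (3) holds, then on a ray the image of $\delta_\eps*\delta_\eps$ under
$t\mapsto t/\eps$ tends to $\delta_1\diamond_\mu\delta_1$ for $\eps\to0$.
This determines $\mu$. If $s$ and $s'$ give the same deformation, then
$g:=\phi_{-s}/\phi_{-s'}$ satisfies $g(z)=g(x)g(y)$ for $z\in\{x\}*\{y\}$.
From $0\in\{x\}*\{x\}$ we get $g=1$, and so $s=s'$ by (\ref{hankel}). The
last statement now follows from Lemma \ref{amenable}.
\end{proof}

\begin{remark}
The bounds in (2) have to be attained; the two inequalities alone do not
imply (3). In fact, the boundary $\partial\Pi_q$ carries the orbit
hypergroup of $U_{q-1}$ acting on the $(q-1)\times q$-matrices. Form its
product with any normalized hypergroup on $[0,\infty[$, and transfer this to
$\Pi_q$ by the homeomorphism $(x,t)\mapsto x+t^2I$. The result is hermitian.
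It satisfies the upper bound by Minkowski's inequality, and hence also the
lower one. It is not normalized, as $\{I\}*\{e_{11}\}=\{I+e_{11}\}$.
\end{remark}

\section{Convolutions with many automorphisms}

We begin with a result which assumes neither commutativity, nor an identity,
nor compact supports.

\begin{theorem}\label{main-cov}
Let $q\ge2$, and let $*$ be a convolution on $\Pi_q$ for which $T_a$ is an
automorphism for all upper triangular $a\in GL(q)$. Then either
$\delta_x*\delta_y=\delta_{\alpha x+\beta y}$ with fixed
$\alpha,\beta\in\{0,1\}$, or $*$ is a Bessel convolution of some index
$\mu\ge N/2$.
\end{theorem}

\begin{proof}
By weak continuity, the identity
$T_a(\delta_x*\delta_y)=\delta_{T_a(x)}*\delta_{T_a(y)}$ extends to singular
upper triangular matrices; cf.\ Lemma 4.1 of \cite{GHW}. For $a=e_1\xi^*$ we
have $T_a(x)=p_\xi(x)^2e_{11}$. Hence $*$ induces a convolution $\diamond$
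on $R_{e_1}$ with
\begin{equation}\label{marg}
p_\xi(\delta_x*\delta_y)=\delta_{p_\xi(x)}\diamond\delta_{p_\xi(y)}
\qquad(x,y\in\Pi_q,\ \xi\in\b F^q).
\end{equation}
In particular, $\diamond$ commutes with dilations, and
$\delta_0\diamond\delta_0=\delta_0$.

Let $\alpha,\alpha'$ be independent with distribution
$\delta_1\diamond\delta_0$. By associativity, $\alpha\alpha'$ is distributed
like $\alpha$. So $\alpha>0$ has probability $0$ or $1$. In the second case
$\log\alpha$ has an idempotent distribution on $\b R$ and thus vanishes.
Therefore $\delta_1\diamond\delta_0=\delta_\alpha$ with $\alpha\in\{0,1\}$,
and similarly $\delta_0\diamond\delta_1=\delta_\beta$ with
$\beta\in\{0,1\}$.

Let $z$ have distribution $\delta_{e_{11}}*\delta_{e_{22}}$, and put
$\theta:=\mathfrak Rz_{12}$. Then $z_{11}=\alpha$ and $z_{22}=\beta$ by
(\ref{marg}), so $|\theta|\le\alpha\beta$. With $\xi=ae_1\pm be_2$ we see
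that for both signs, $\delta_a\diamond\delta_b$ is the distribution of
$(\alpha a^2+\beta b^2\pm2ab\theta)^{1/2}$. Thus $\theta$ is symmetric. If
$\theta=0$, then (\ref{marg}) gives the first alternative. Otherwise
$\alpha=\beta=1$, and $\diamond=\diamond_\mu$ by Lemma \ref{beta}. Now apply
Proposition \ref{recognize}.
\end{proof}

For hypergroups we can do without any dilation of the cone.

\begin{theorem}\label{main-auto}
Let $q\ge2$, and let $X=(\Pi_q,*)$ be a hypergroup. Assume that $T_a$ is an
automorphism for all $a\in U_q$ and for one $a\in GL(q)$ which is not a
positive multiple of a unitary matrix. Then there is a continuous
$f:[0,\infty[\,\to\,]0,\infty[$ such that $\Phi(x):=f(\Delta(x))\,x$ is an
isomorphism from $X$ onto a Bessel hypergroup.
\end{theorem}

We shall reconstruct the cosets of the faces and then use Theorem
\ref{main-support}. In the following lemmas, $X$ is as in Theorem
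\ref{main-auto}, and
$$G:=\{a\in GL(q):\>\Delta(aa^*)=1\},\qquad F:=F_{e_1},\qquad R:=R_{e_1}.$$
Since $q\ge2$, each $\xi^*\ne0$ is the first row of some element of $G$.

\begin{lemma}\label{auto1}
All $T_a$ with $a\in G$ are automorphisms. Moreover, $X$ is hermitian with
identity $0$, and $F$ and $R$ are subhypergroups.
\end{lemma}

\begin{proof}
The $a\in GL(q)$ for which $T_a$ is an automorphism form a closed subgroup.
By the singular value decomposition, it contains a positive diagonal matrix
$a$ with two different entries $a_i,a_j$. Its Lie algebra contains the
skew-Hermitian matrices, and hence the Hermitian part of
$a(e_{ij}-e_{ji})a^{-1}$. This is a nonzero element of the space $H_q^0$ of
traceless Hermitian matrices, on which $U_q$ acts irreducibly. So the
subgroup contains $U_q\exp(H_q^0)=G$.

The identity of $X$ is fixed by $G$ and thus equals $0$. The involution
commutes with all automorphisms. It therefore preserves the set
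$\{cI:\>c\ge0\}$ of fixed points of $U_q$, and is trivial on this half line.
It is then trivial on all its images under $G$, whose union is dense.

Let $a_t:=\diag(t^{q-1},t^{-1},\ldots,t^{-1})\in G$. For $t\to\infty$ we
have $T_{a_t}(x)\to0$ precisely if $x\in F$. For $x,y\in F$ the sets
$T_{a_t}(\{x\}*\{y\})$ thus tend to $\{0\}$, so $\{x\}*\{y\}\subset F$.
Hence $F$, all $F_\xi$, and $R=\bigcap_{j\ge2}F_{e_j}$ are subhypergroups.
\end{proof}

We next examine $X$ near $0$. Let $\kappa^\eps_{x,y}$ be the image of
$\delta_{\eps x}*\delta_{\eps y}$ under $z\mapsto z/\eps$.

\begin{lemma}\label{auto2}
The convolution of $R$ is $\diamond_\mu$ for some $\mu\ge N/2$. There are
arbitrarily small $\eps>0$ for which $\{e_{11}\}*\{\eps^2e_{22}\}$ contains
a matrix $z$ with $z_{21}\ne0$. Moreover,
$\{\eps e_{11}\}*\{\eps(I-e_{11})\}$ meets $\Omega_q$ for some $\eps>0$.
\end{lemma}

\begin{proof}
Denote the convolution of $R$ by $\diamond$. For $\xi\ne0$ choose $g\in G$
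with first row $\xi^*$, and put $a_\eps:=b_\eps g$ with
$b_\eps:=\diag(\eps^{-1/2},\eps^{1/2},1,\ldots,1)\in G$. The $(1,1)$-entry
of $T_{a_\eps}(z)$ is $p_\xi(z)^2/\eps$, and
$T_{a_\eps}(\eps x)\to p_\xi(x)^2e_{11}$ for $\eps\to0$. Weak continuity
thus gives
$$p_\xi(\kappa^\eps_{x,y})\longrightarrow
\delta_{p_\xi(x)}\diamond\delta_{p_\xi(y)}\qquad(\eps\to0).$$
As $\tr z=\sum_ip_{e_i}(z)^2$, the measures $\kappa^\eps_{x,y}$ are tight
along each null sequence. Let $\kappa_{x,y}$ be a limit point. Its images
under the $p_\xi$ are the limits above.

Under $\kappa_{e_{11},e_{22}}$ we have $z_{11}=z_{22}=1$. As in the proof of
Theorem \ref{main-cov}, $\diamond$ therefore has the form (\ref{kingman})
with the symmetric variable $\theta=\mathfrak Rz_{12}$. Here $\theta\ne0$,
because $0\in\{1\}\diamond\{1\}$. So $\diamond=\diamond_\mu$, and
$\kappa_{x,y}$ is a $\mu$-sum of $x$ and $y$. Lemma \ref{rankone}, applied
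to $\kappa_{I,e_{11}}$, yields $\mu\ge N/2$. Since $\theta\ne0$, the set
$\{\eps e_{11}\}*\{\eps e_{22}\}$ contains matrices with $z_{21}\ne0$ for
arbitrarily small $\eps$. Applying $T_{b_\eps}$ gives the second statement.

Under $\kappa_{e_{11},I-e_{11}}$ we have
$z=\left(\begin{smallmatrix}1&u^*\\u&I\end{smallmatrix}\right)$, where each
real coordinate of $u\in\b F^{q-1}$ is distributed like $\theta_\mu$. So
$\b E|u|^2=(N-1)/(2\mu)<1$, and $z\in\Omega_q$ with positive probability. As
$\Omega_q$ is open, the last statement follows.
\end{proof}

For $c\ge0$ consider the closed coset $C_c:=\{c^2e_{11}\}*F$. These cosets
are distinct: if $b^2e_{11}\in\{c^2e_{11}\}*\{y\}$ with $y\in F$, then
$y\in R\cap F=\{0\}$. Let $P$ be the group of all $a\in G$ with first row
$(a_{11},0,\ldots,0)$. It preserves $F$ and hence permutes its cosets. By
the Cholesky decomposition, $P$ is transitive on each set
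$\{x\in\Pi_q:\>\Delta(x)=\delta\}$ with $\delta>0$.

\begin{lemma}\label{auto3}
We have $T_a(C_c)=C_{|a_{11}|c}$ for $a\in P$, and the $C_c$ cover $\Pi_q$.
\end{lemma}

\begin{proof}
The first statement is clear for block diagonal $a\in P$. These matrices
normalize the group of all
$n_b:=\left(\begin{smallmatrix}1&0\\b&I\end{smallmatrix}\right)$,
$b\in\b F^{q-1}$, and generate $P$ together with it. It thus suffices to
show that
$$\Lambda:=\{b:\>T_{n_b}(C_1)=C_1\}=\{b:\>T_{n_b}(e_{11})\in C_1\}$$
is all of $\b F^{q-1}$. This set is a closed, $U_{q-1}$-invariant subgroup.
Take $z\in\{e_{11}\}*\{\eps^2e_{22}\}\subset C_1$ with $z_{21}\ne0$. For
small $\eps$, $z$ is close to $e_{11}$. Hence $z=T_{n_b}(z')$ with $z'$
block diagonal and $b=(z_{j1}/z_{11})_{j\ge2}$ small and nonzero. Let
$m:=\diag(-1,1,\ldots,1)$. Then $m$ fixes $e_{11}$, and $n_bmn_{-b}$ fixes
$z$. So both preserve $C_1$, and so does $n_bmn_{-b}m=n_{2b}$. Thus
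$\Lambda$ is not discrete and contains a real line. As $U_{q-1}$ is
transitive on spheres, $\Lambda=\b F^{q-1}$.

The set $Y:=R*F=\bigcup_cC_c$ is $P$-invariant and satisfies $Y*Y\subset Y$.
Take $\eps$ from the last statement of Lemma \ref{auto2}. The maximum of
$\Delta$ on $\{\eps e_{11}\}*\{t(I-e_{11})\}\subset Y$ is continuous in $t$,
zero for $t=0$ and positive for $t=\eps$. By the transitivity of $P$, $Y$
therefore contains an open set $O=\{0<\Delta<\delta_0\}$. Then
$V:=O*O\subset Y$ is an open neighborhood of $0$, and $Y=Y*V$ is open. If
$x$ is in the closure of $Y$, then $\{x\}*V$ meets $Y$, and so $x\in Y*V=Y$.
As $\Pi_q$ is connected, $Y=\Pi_q$.
\end{proof}

\begin{lemma}\label{auto4}
There is a continuous $f:[0,\infty[\,\to\,]0,\infty[$ with $f(0)=1$ such
that $\Phi(x):=f(\Delta(x))x$ satisfies, for all $x,y,\xi$,
\begin{equation}\label{sharp}
p_\xi\bigl(\Phi(\{x\}*\{y\})\bigr)=
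\{p_\xi(\Phi(x))\}\diamond_\mu\{p_\xi(\Phi(y))\}.
\end{equation}
\end{lemma}

\begin{proof}
Define $p(x):=c$ for $x\in C_c$. For $x\in C_a$ and $y\in C_b$ we have
$\{x\}*\{y\}*F=C_a*C_b=\{a^2e_{11}\}*\{b^2e_{11}\}*F$. Hence
\begin{equation}\label{sharp0}
p(\{x\}*\{y\})=\{p(x)\}\diamond_\mu\{p(y)\}.
\end{equation}
The sets $\{p\le c\}=([0,c^2]e_{11})*F$ are closed. By Baire's theorem, one
of them has interior points. By Lemma \ref{auto3}, then, for each $c>0$ the
interior $O_c$ of $\{p\le c\}$ is nonempty. On the neighborhood
$\{x\}*O_c*O_c$ of $x$ we have $|p-p(x)|\le2c$ by (\ref{sharp0}). So $p$ is
continuous.

On $\Omega_q$ the function $p(x)^2/x_{11}$ is positive, continuous and
$P$-invariant. It thus has the form $f(\Delta(x))$ with $f$ continuous on
$]0,\infty[$. Letting $x\to e_{11}$ gives $f(\delta)\to1$ for $\delta\to0$.
Put $f(0):=1$. Then $p=p_{e_1}\circ\Phi$ on $\Pi_q$ by continuity. As $\Phi$
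commutes with $G$, (\ref{sharp0}) implies (\ref{sharp}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-auto}]
We have $\Delta\circ\Phi=h\circ\Delta$ with $h(\delta):=\delta f(\delta)^q$.
We show that $h$ is strictly increasing and unbounded. Fix $\delta>0$, put
$x:=\delta^{1/q}I$, and write $\Phi(x)=c^2I$ with $c>0$. By (\ref{sharp}),
for $t>0$ there is $z_t\in\{x\}*\{t^2e_{11}\}$ with
$$\Phi(z_t)=\begin{pmatrix}(c+t)^2&w^*\\w&c^2I\end{pmatrix}.$$
For $\xi=(1,\xi')$, (\ref{sharp}) also gives
$$(c+t)^2+2(w|\xi')+c^2|\xi'|^2\le\bigl(c\sqrt{1+|\xi'|^2}+t\bigr)^2
=(c+t)^2+O(|\xi'|^2).$$
Hence $w=0$, and $h(\Delta(z_t))=(1+t/c)^2h(\delta)$. For $t\to\infty$ we
see that $h$ is unbounded. For $t\to0$ we have $z_t\to x$, so $\delta$ is
not a local maximum of $h$, not even a weak one. As $h(0)=0$ and $h>0$
elsewhere, $h$ is strictly increasing.

Thus $\Phi$ is a homeomorphism of $\Pi_q$ with inverse
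$x\mapsto x/f(h^{-1}(\Delta(x)))$. By (\ref{sharp}) it carries $X$ to a
normalized hypergroup, which is again $G$-invariant. By Theorem
\ref{main-support}, this is the deformation of a Bessel hypergroup by some
$\phi_{-s}$. The uniqueness of $s$ gives $a^*sa=s$ for all $a\in G$, and
therefore $s=0$.
\end{proof}

We finally show that the hypothesis on $a$ is sharp.

\begin{corollary}
Let $q\ge2$, and let $K$ be a group with $U_q\subset K\subset GL(q)$. Every
hypergroup on $\Pi_q$ with the automorphisms $T_a$, $a\in K$, is isomorphic
with a Bessel hypergroup if and only if $K$ is not contained in
$]0,\infty[\,\cdot\,U_q$.
\end{corollary}

\begin{proof}
One direction is Theorem \ref{main-auto}. For the other, identify $\Pi_q$
with $H_q^0\times[0,\infty[$ by means of the traceless part and the smallest
eigenvalue. The product of the group $(H_q^0,+)$ with a Bessel--Kingman
hypergroup is invariant under $]0,\infty[\,\cdot\,U_q$. It is not hermitian,
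whereas all Bessel hypergroups are, by Lemmas \ref{basic} and \ref{equiv}.
\end{proof}

\end{document}
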